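# Anytime-Constrained Equilibria with Private Budgets: Communication Does Not Help

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for anytime-constrained equilibria track every player's budget. We study budgets that are private, so that a mediator must ask for them and the players may lie. The resulting solution concept, the communication equilibrium, covers everything that mediation or cheap talk can achieve. For a simple class of two-player games, we prove that (1) with public budgets, an exact Nash equilibrium is computable in polynomial time, and (2) with private budgets, implementing any communication equilibrium is as hard as PPAD. The hardness assumes nothing about the mediator's support, memory, or representation: one run of any equilibrium mediator solves a PPAD-complete problem with probability 9/10. Our games have real-valued actions, and the result concerns exact or exponentially accurate equilibria.

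## 1 Introduction

Agents that manage a resource often must respect a budget at every step. McMahan [1] introduced equilibria for Markov games with such *anytime constraints*. His algorithms append all cumulative costs to the state and recommend correlated actions at each augmented state. They therefore require someone to know every budget. However, a vehicle's charge or a bidder's remaining funds is usually known only to its owner.

A mediator can ask the players for their costs, provided it gives them an incentive to answer honestly. This leads to the *communication equilibrium* of Myerson [2] and Forges [3]. By the revelation principle, these equilibria capture the outcomes of every system of messages and random signals that could be added to the game. They form a convex set containing the Nash and normal-form correlated equilibria. On explicitly given game trees, even optimal ones can be found by linear programming [4]. This motivates our question:

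> When budgets are private, can mediation and communication make equilibria easier to compute than Nash equilibria?

**Past Work.** The closest result is by Anagnostides, Daskalakis, Farina, Golowich, Sandholm, and Zhang [5, 6]. They prove PPAD-hardness of normal-form correlated equilibria in concave and polytope games under a prescribed support bound, even at inverse-polynomial accuracy for concave games. They also cover samplers whose support has a prescribed size $K$, using a game that grows with $\log K$.

Three obstacles separate that result from our question. First, a normal-form deviator sees her entire strategy in advance, whereas ours sees recommendations one at a time. Second, our mediator receives information during play and can pass it on. Third, their proof works by exhausting the entropy of the equilibrium, whereas a polynomial-time mediator may use more random bits than the game has coordinates.

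**Our Contributions.** We answer the question negatively. We study two-player games in which each player revises one number until her budget runs out. We show that (1) public budgets admit exact Nash equilibria in polynomial time, and (2) with private budgets, communication equilibria can be implemented in polynomial time if and only if all of PPAD can be solved in randomized polynomial time. To our knowledge, this is the first result showing that communication equilibria are as hard to find as Nash equilibria in a class where the latter problem lies in PPAD.

The hardness proof has three parts. We first use side bets and a separation of time scales to turn any mediator into a *sequential fixed point* of a circuit of our choice. We then fill that circuit with copies of a hard Brouwer instance. Each copy either reveals a solution or produces randomness that earlier coordinates cannot predict. Finally, we use this randomness as the verifier's coins in the protocol behind IP = PSPACE. A mediator that avoids solving every copy is thereby forced to carry out a polynomial-space computation, and the output of that computation is a solution.

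### 1.1 Related Work

**Constrained games.** Anytime constraints for a single agent are due to McMahan and Zhu [7]. Altman et al. [8] study constrained games with independent, privately observed local states. Our games resemble the revision games of Kamada and Kandori [9], except that revisions are unobserved and limited by a budget.

**Correlated equilibria.** Papadimitriou and Roughgarden [10] formalized equilibrium computation in succinct games as a sampling problem. Normal-form correlated equilibria can be approximated efficiently in fully observed Markov games with a fixed number of players [11]. In game trees, Cheval, Horn, Paul, and Shirmohammadi prove PPAD-hardness under a quadratic support bound [12] and PSPACE-hardness of optimization [13]. The latter proof also forces a mediator to randomize over an exponential tree, but it uses the objective function to do so.

**Borrowed tools.** The imitation game comes from McLennan and Tourky [14]. Running one Brouwer instance at many step sizes is the key idea of [5]. We use Shen's form [15] of the protocols of [16, 17], the collision argument behind the leftover hash lemma [18], and shifted rounding as in [19].

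## 2 Equilibria

We write $[H]=\{1,\dots,H\}$, $t_+=\max(t,0)$, and $\operatorname{clip}(t)=\min(1,t_+)$.

**Budgeted Revision Games.** A game has two players and a horizon $H$. Player $i$ has a budget $B_i$, written in unary. Acting at step $h$ costs her $c_{i,h}\sim C_{i,h}$, where $C_{i,h}$ is a finitely supported distribution on the nonnegative integers. Costs are drawn independently, and not acting is free. She must satisfy

$$\Pr\Big[\forall h\in[H],\ \sum_{t\le h}c_{i,t}\le B_i\Big]=1.\tag{ANY}$$

Accordingly, she stays *active* until the first step whose largest possible cost exceeds her remaining budget. From that step on she is inactive. Both players are active at step 1.

At each step, every active player chooses a *position* in $[0,1]$, which overwrites her previous one, and then pays her cost. Let $T_i$ be player $i$'s last active step. If $(T_1,T_2)=(h,j)$ and the final positions are $x$ and $y$, the payoffs are

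$$u_1=-x^2+2x\,\ell^1_{hj}(y)+\pi^1_{hj}(y),\qquad u_2=-y^2+2y\,\ell^2_{hj}(x)+\pi^2_{hj}(x).$$

The *aims* $\ell^i_{hj}$ and *side payments* $\pi^i_{hj}$ are affine functions with rational coefficients. Thus, each player wants her final position to be close to her aim.

A player never sees the other's positions. Budgets are *public* if she sees the other's costs, and *private* otherwise.

**Proposition 1 (Public Budgets).** *With public budgets, an exact pure Nash equilibrium is computable in polynomial time.*

**Interaction Protocol.** From now on, budgets are private. At step $h$, a *mediator* draws recommendations $(x_h,y_h)\in[0,1]^2$ from a finitely supported distribution that may depend on all earlier recommendations and reports. It sends $x_h$ to player 1 and $y_h$ to player 2. After the step, each player reports a cost to the mediator.

A strategy chooses positions and reports from the player's own history. The *honest* strategy follows the recommendations while active and reports the costs actually paid.

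**Definition 2 (Communication Equilibria).** A mediator is an *$\epsilon$-communication equilibrium* if neither player can raise her expected payoff by more than $\epsilon$ by abandoning the honest strategy while the other keeps it.

**Proposition 3 (Existence).** *Every game has a pure Nash equilibrium in which positions depend only on the step, and finding one is in PPAD. Recommending it is an exact communication equilibrium.*

The *silent run* of a mediator is the random sequence of recommendations it produces when all reports are zero. Anyone who can run the mediator can sample its silent run.

**Theorem 4 (Hardness).** *There is a polynomial-time map from instances $I$ of a PPAD-complete problem to pairs $(G,\epsilon)$, and a polynomial-time decoder, such that:*

1. *$G$ has budgets $B_1=B_2=1$ and costs in $\{0,1\}$, and $\epsilon>0$ is written in binary.*
2. *For every $\epsilon$-communication equilibrium of $G$, the decoder turns player 2's recommendations in one silent run into a solution of $I$ with probability at least $9/10$.*

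**Corollary 5 (Equivalence).** *The following are equivalent.*

1. *Every problem in PPAD is solvable in randomized polynomial time.*
2. *A Nash equilibrium as in Proposition 3 is computable in randomized polynomial time.*
3. *Some randomized polynomial-time algorithm, on every input $(G,\epsilon)$, has an output distribution within total variation $1/2$ of the silent run of some $\epsilon$-communication equilibrium.*

## 3 Reduction

We first isolate what a mediator can be forced to do.

**Circuits.** A *circuit* on inputs $\theta\in[0,1]^m$ computes $v_i=\theta_i$ for $i\le m$ and

$$v_h=\operatorname{clip}(L_h(v_1,\dots,v_{h-1}))\qquad\text{for } m<h\le N,$$

where each $L_h$ is affine with rational coefficients. Its outputs are $F_i(\theta)=v_{o(i)}$ for $i\in[m]$, with $o(i)>m$. We call $\theta_i$ a *register* and $F_i$ its *target*. A target may depend on all registers.

**Definition 6 (Sequential Fixed Points).** A finitely supported random vector $\theta\in[0,1]^m$ is a *$\delta$-sequential fixed point* of $F$ if, for all $i\in[m]$ and $c\in[0,1]$,

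$$\mathbb E\,\big|\mathbb E[F_i(\theta)-\theta_i\mid\theta_{<i}]\big|\le\delta,\tag{BAL}$$

$$\mathbb E\big[(c-\theta_i)_+\,(F_i(\theta)-\theta_i)\big]\le\delta.\tag{CAL}$$

The first condition says that a register is unbiased given the earlier registers. The second says that a register is rarely tiny when its target is large.

**The Game.** Fix $F$ and a rational $\delta\in(0,1)$. For $i\le m$, put $L_i(v)=v_{o(i)}$. For $h\le N$, define the *drift*

$$D_h(v)=L_h(v)-v_h=d_{h0}+\sum_{j=1}^N d_{hj}v_j,$$

and set $d_{hj}=0$ for $j>N$. Let $M\ge2$ be the least integer with $\sum_{j\ge0}|d_{hj}|\le M$ for all $h$. Set $H=2N$ and

$$\rho=\frac{\delta^2}{16(3M)^{2N}},\qquad \lambda=\frac{\rho^2}{15M^2N^2},\qquad \eta_h=\lambda^{2(N+1-h)},$$

$$\zeta=\lambda\eta_1,\qquad \Gamma=\frac{64H^4}{\zeta^2},\qquad \epsilon=\frac{\zeta^4}{16H^7}.$$

All of these numbers have polynomial bit length.

**Definition 7 (Imitation Game).** In $G(F,\delta)$, both budgets are 1. Acting at step $h$ costs 1 with probability $1/(H-h+1)$ and 0 otherwise, so $T_1$ and $T_2$ are independent and uniform on $[H]$. The aims and side payments are

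$$\ell^1_{hj}(y)=\begin{cases}\eta_hd_{h0}+H\big(\mathbf 1[j=h]+\eta_hd_{hj}\big)y&h\le N,\\ \mathbf 1[j=h-N]&h>N,\end{cases}$$

$$\ell^2_{hj}(x)=\begin{cases}H\,\mathbf 1[h=j]\,x&j\le N,\\ \mathbf 1[h=j-N]&j>N,\end{cases}$$

$$\pi^1_{hj}(y)=-\Gamma\,\mathbf 1[j>N]\big(\mathbf 1[h=j-N]-\tfrac1H\big)y,$$

$$\pi^2_{hj}(x)=-\Gamma\,\mathbf 1[h>N]\big(\mathbf 1[j=h-N]-\tfrac1H\big)x.$$

During the first $N$ steps, player 2 imitates player 1, while player 1 imitates player 2 with a small drift $\eta_hD_h$. During the last $N$ steps, each player guesses when the other ran out of budget, and a correct guess is very expensive for the other.

Fix an $\epsilon$-communication equilibrium. Let $\mu$ be the law of its silent run, and let $P_{hj}$ be the law of honest play given $(T_1,T_2)=(h,j)$. A player can make her expected side payment zero by always reporting zero. This limits what the mediator can pass on.

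**Lemma 8 (Secrecy).** *For $h\le N$ and $j\in[H]$, the laws of $x_{\le h}$ under $P_{hj}$ and $\mu$ are within $\ell_1$-distance $\zeta$. The same holds for $y_{\le h}$ under $P_{jh}$ and $\mu$.*

Secrecy concerns each player's recommendations separately. The mediator may still use the reports to change how the two sequences are correlated. We control this by showing that the sequences nearly agree. Earlier coordinates have much smaller drifts, so they agree well enough for later deviations to condition on them.

For $\omega\in[0,1)$, define the rounding $\hat t=\min(1,\rho\lfloor t/\rho+\omega\rfloor)$, which moves $t\in[0,1]$ by at most $\rho$. Call $g:[0,1]^h\to\mathbb R$ *admissible* if $v_h+g(v)\in[0,1]$ for all $v$. Call an admissible $g$ a *test* if it depends on $v_{<h}$ only through $\hat v_{<h}$ and is nonincreasing and 1-Lipschitz in $v_h$.

**Lemma 9 (Tests).** *There is an $\omega$ such that, for every $h\le N$ and every test $g$,*

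$$\mathbb E_\mu[g(y_{\le h})\,D_h(y)]\le\rho.$$

Suitable tests show that the gates are evaluated correctly and that (BAL) and (CAL) hold.

**Theorem 10 (Reduction).** *For every $\epsilon$-communication equilibrium of $G(F,\delta)$, with $\omega$ as in Lemma 9, the vector $\theta=\hat y_{\le m}$ under $\mu$ is a $\delta$-sequential fixed point of $F$. Moreover, $\|\theta-y_{\le m}\|_\infty\le\delta$.*

## 4 Randomness

We now build a circuit whose sequential fixed points reveal solutions. We start from the PPAD-complete problem Pure-Circuit [20].

**Lemma 11 (Brouwer Instance).** *From a Pure-Circuit instance $I$ with $d$ nodes, one can construct in polynomial time a circuit $f:[0,1]^d\to[0,1]^d$ that is 8-Lipschitz in $\ell_\infty$. Call $z$* good *if $\|f(z)-z\|_\infty\le1/9$. Every point within $\ell_\infty$-distance $1/648$ of a good point yields a solution of $I$, and the grid $\frac1{255}\{0,\dots,255\}^d$ contains a good point.*

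Let $z^*$ be the lexicographically first good grid point. It is described by $J=8d$ bits, each computable in polynomial space. The next lemma is the standard arithmetization of these bits.

**Lemma 12 (Arithmetization, after [15]).** *One can compute $K=\operatorname{poly}(|I|)$ with the following property. For every bit of $z^*$ and every prime $p\ge5$, there are functions $V_k:\mathbb F_p^k\to\mathbb F_p$ for $0\le k\le K$ and functions $\Phi_1,\dots,\Phi_K$ such that:*

1. *$V_0$ equals the bit.*
2. *For $k\ge1$, the map $u\mapsto V_k(r_{<k},u)$ is a polynomial of degree at most 3.*
3. *$V_{k-1}(r_{<k})=\Phi_k\big(r_{<k},V_k(r_{<k},0),V_k(r_{<k},1)\big)$.*
4. *$V_K$ and all $\Phi_k$ are uniformly computable in polynomial time.*

**Parameters.** Put $\gamma=1/(100KJ)$. Let $R$ be the least integer with $0.97^R\le\gamma^2/6$, and let $p$ be the least prime with $p\ge6dR/\gamma^2$. Set

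$$A=\frac{KRd}{\gamma},\qquad\tau=\frac{\gamma}{2p^2},\qquad\delta=\frac{\gamma\,\tau^{K+1}}{6AKp^{K+3}}.$$

The numbers $R$, $p$, $A$, $1/\tau$, and $\log(1/\delta)$ are polynomial in $|I|$. A *seed* is a pair $\sigma=(a,b)\in\{0,\dots,A-1\}\times\mathbb F_p$.

**Registers.** The registers are arranged in levels $k=1,\dots,K$. Level $k$ contains, in this order:

1. a *forecast* $s_k^{\sigma,j}(u,v)$ for every seed $\sigma$, bit $j\in[J]$, and pair $(u,v)\in\mathbb F_p^2$;
2. $R$ consecutive *blocks*, each consisting of $d$ registers.

After the last level come *output* registers $w_1,\dots,w_J$. The target of each block $z$ is $f(z)$. We define the other targets in Section 5.

**Challenges.** Let $\operatorname{cell}_a(t)=\lfloor144t+a/A\rfloor\in\{0,\dots,144\}$. If $t_0,\dots,t_{dR-1}$ are the block registers of level $k$, its *challenge* for seed $(a,b)$ is

$$r_k^\sigma=\sum_l\operatorname{cell}_a(t_l)\,b^l\in\mathbb F_p.$$

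Let $\theta$ be a $\delta$-sequential fixed point. Call a block $z$ *balanced* at an outcome if

$$\big\|\mathbb E[f(z)-z\mid\text{all registers before }z]\big\|_\infty\le1/100.$$

Let $\mathcal B$ be the event that every block is balanced and no block is good. A balanced block cannot concentrate near a single point that is not good. On $\mathcal B$, the challenges are therefore hard to predict.

**Lemma 13 (Unpredictability).** *Some block is unbalanced with probability at most $1/100$. Moreover, fix $k$, and let each $U^\sigma\subseteq\mathbb F_p$ be a set of size at most 3 determined by the registers before the first block of level $k$. For a uniform seed $\sigma$ independent of $\theta$,*

$$\Pr[\mathcal B\text{ and }r_k^\sigma\in U^\sigma]\le\gamma.$$

## 5 Computation

The forecasts of level $k$ precede its challenge. If they anticipate the value of $V_k$ at an unpredictable point, they must hold its values at four or more points. Those values determine a cubic, and hence $V_{k-1}$. In this way, the value of $V_K$ propagates back to $V_0$.

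Circuits are continuous, so they cannot compute the challenges everywhere. We arrange for them to lose information in the bad cases without producing false information. Call $a$ *clean* if, for every block register $t$, the number $144t+a/A$ is at distance at least $1/(2A)$ from every integer.

**Lemma 14 (Predicates).** *For every $\theta$, at most a $\gamma$ fraction of the shifts $a$ are not clean. For each $a$ and each polynomial-time predicate $\Pi$ of the cells of the block registers, there is a polynomial-size circuit $[\Pi]$ with values in $[0,1]$ such that:*

1. *$[\Pi]>0$ implies that $\Pi$ holds.*
2. *If $\Pi$ holds and $a$ is clean, then $[\Pi]=1$.*

**Definition 15 (Targets).** Fix $\sigma$ and $j$, which we omit from the notation, and take $V_k,\Phi_k$ from Lemma 12 for bit $j$. For $v\in\mathbb F_p$ and $k\in[K]$, define

$$\nu_K(v)=[V_K(r_{\le K})=v],$$

$$\nu_{k-1}(v)=\max_{Q,U}\ \min\Big(\big[\Phi_k(r_{<k},Q(0),Q(1))=v\big],\ \min_{u\in U}\operatorname{clip}\frac{s_k(u,Q(u))}{\tau}\Big).$$

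Here $Q$ ranges over the polynomials of degree at most 3 over $\mathbb F_p$, and $U$ ranges over the four-element subsets of $\mathbb F_p$. The target of $s_k(u,v)$ is

$$Y_k(u,v)=\min\big([r_k=u],\ \nu_k(v)\big).$$

The target of $w_j$ is $\max_\sigma\nu_0^{\sigma,j}(1)$.

This completes the circuit $F$, which can be constructed in polynomial time. We read $\nu_k(v)$ as the confidence that $V_k(r_{\le k})=v$. The next two lemmas hold for every $\delta$-sequential fixed point of $F$.

**Lemma 16 (Soundness).** *For every seed and bit, $\mathbb E\sum_{v\ne V_0}\nu_0(v)\le Kp^2\delta\,(p/\tau)^K$.*

**Lemma 17 (Completeness).** *For every bit and a uniform seed, $\Pr[\mathcal B\text{ and }\nu_0(V_0)<1]\le3K\gamma$.*

Thus, with high probability, either some block is good or the output registers spell out $z^*$.

**Theorem 18 (Decoding).** *There is a polynomial-time decoder with the following property. For every $\delta$-sequential fixed point $\theta$ of $F$, with probability at least $9/10$, it maps every rational point within $\ell_\infty$-distance $\delta$ of $\theta$ to a solution of $I$.*

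Theorem 4 follows by applying Theorem 10 to $G(F,\delta)$ and running this decoder on $y_{\le m}$.

## 6 Conclusion

Making two unit budgets private turns a polynomial-time equilibrium problem into one as hard as PPAD, even with unrestricted mediation and communication. A mediator can use randomness to avoid solving a fixed-point problem, but the game can then use that randomness to make it solve the problem another way.

Our proof needs finely divisible actions and exponentially small $\epsilon$. It does not settle the complexity of communication equilibria with polynomially many actions per step or at inverse-polynomial accuracy.

## References

[1] J. McMahan. Anytime-constrained equilibria in polynomial time. arXiv, 2024.

[2] R. Myerson. Multistage games with communication. *Econometrica*, 1986.

[3] F. Forges. An approach to communication equilibria. *Econometrica*, 1986.

[4] B. H. Zhang and T. Sandholm. Polynomial-time optimal equilibria with a mediator in extensive-form games. *NeurIPS*, 2022.

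[5] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[6] Same authors. The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.

[7] J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. arXiv:2311.05511, 2023.

[8] E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, and D. Sadoc Menasche. Constrained cost-coupled stochastic games with independent state processes. arXiv:cs/0703099, 2007.

[9] Y. Kamada and M. Kandori. Revision games. *Econometrica*, 2020.

[10] C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *JACM*, 2008.

[11] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.

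[12] V. Cheval, F. Horn, S. Paul, and M. Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.

[13] Same authors. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509, 2025.

[14] A. McLennan and R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 2010.

[15] A. Shen. IP = PSPACE: simplified proof. *JACM*, 1992.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.

[17] A. Shamir. IP = PSPACE. *JACM*, 1992.

[18] R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

[19] C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

[20] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.

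[21] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Positions are unobserved and do not affect costs. The position at step $h$ matters only if the player stops at $h$. It therefore suffices to make each position optimal conditional on that event.

Consider a step $h$ at which both players are active, together with their remaining budgets. We prescribe positions $(x,y)$ for this situation. If player 1 stops at $h$, player 2 plays her best response $\operatorname{clip}\ell^2_{hj}(x)$ at each later step $j$. The case in which player 2 stops is symmetric.

Let $q_j$ be the conditional probability that $T_2=j$, which is computable by dynamic programming. By independence of the costs, $x$ is optimal if

$$x=\operatorname{clip}\Big(q_h\ell^1_{hh}(y)+\sum_{j>h}q_j\,\ell^1_{hj}\big(\operatorname{clip}\ell^2_{hj}(x)\big)\Big).$$

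There is a symmetric equation for $y$. By Brouwer's theorem, the two equations have a common solution.

The inner clips divide each axis into $O(H)$ intervals, and each outer clip has three regimes. We can therefore find a solution by solving $O(H^2)$ linear programs. There are polynomially many situations because the budgets are unary. ∎

### A.2 Proof of Proposition 3

Positions that depend only on the step form a Nash equilibrium if, for all $h$ and $j$,

$$x_h=\operatorname{clip}\sum_j\Pr[T_2=j]\,\ell^1_{hj}(y_j),\qquad y_j=\operatorname{clip}\sum_h\Pr[T_1=h]\,\ell^2_{hj}(x_h).$$

These equations describe a fixed point of a self-map of the cube built from rational affine functions, min, and max. Finding an exact fixed point of such a map is in PPAD [21]. A mediator that recommends it and ignores all reports creates no profitable deviation. ∎

### A.3 Proof of Corollary 5

Statement 1 implies statement 2 by Proposition 3. Statement 2 implies statement 3 by outputting the computed positions, which are correct with probability at least $2/3$.

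Under statement 3, the decoder of Theorem 4 succeeds with probability at least $9/10-1/2$. Solutions can be verified, so repetition gives statement 1. ∎

## B Proofs for Section 3

We write $\mathbb E_{hj}$ for expectation under $P_{hj}$. Recommendations at step $t$ depend only on reports from earlier steps. This gives the following.

**Observation 19 (Causality).** *For $t\le\min(h,j)$, the pair $(x_{\le t},y_{\le t})$ has the same law under $P_{hj}$ and $\mu$. Also, for fixed $h$, the law of $y_{\le t}$ under $P_{hj}$ is the same for all $j\ge t$, and symmetrically for $x_{\le t}$.*

### B.1 Proof of Lemma 8

Fix $h\le N$ and consider honest play conditioned on $T_2=N+h$. Put

$$\chi=\mathbf 1[T_1=h],\qquad z=y_{N+h},\qquad \bar z=\mathbb E[\chi\mid y_{\le N+h}],$$

and let $S_h$ be the variance of $\bar z$. Note that $\mathbb E\bar z=1/H$.

Playing $\bar z$ instead of $z$ at step $N+h$ gains player 2 exactly $\mathbb E(z-\bar z)^2/H$. Hence $\mathbb E(z-\bar z)^2\le H\epsilon$, and

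$$\mathbb E[z(\chi-1/H)]=\mathbb E[z(\bar z-1/H)]\ge S_h-\sqrt{H\epsilon}.$$

Since $\eta_hM\le1$, all aims have absolute value at most $2H+1$. Player 1's payoff apart from her side payment is thus at most $7H$. Her honest expected payoff is therefore at most

$$7H-\frac\Gamma H\sum_{h\le N}\big(S_h-\sqrt{H\epsilon}\big).$$

Suppose instead that she always plays 0 and reports 0. Then player 2's stopping time and positions are independent of $T_1$, so her expected payoff is 0. The equilibrium condition gives

$$\sum_{h\le N}S_h\le\frac{8H^2}{\Gamma}+N\sqrt{H\epsilon}=\frac{\zeta^2}{4H^2}.$$

For $h\in[H]$, let $\mu_h$ be the law of $y_{\le N}$ given $T_1=h$ and $T_2\ge N$, and let $\bar\mu$ be the average of these $H$ laws. For $h\le N$, Observation 19, Bayes' rule, and Jensen's inequality give

$$\frac1H\|\mu_h-\bar\mu\|_1=\mathbb E\,\big|\mathbb E[\chi\mid y_{\le N}]-1/H\big|\le\sqrt{S_h}\le\frac\zeta{2H}.$$

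For $h\ge N$, the law $\mu_h$ is that of $y_{\le N}$ under $\mu$. Thus, every $\mu_h$ is within distance $\zeta$ of that law. Taking marginals and applying Observation 19 proves the claim for $y$. The argument for $x$ is symmetric. ∎

### B.2 Proof of Lemma 9

Unlabeled expectations are under $\mu$. Fix $h\le N$ and an admissible $g$, so that $|g|\le1$. We abbreviate $g(x_{\le h})$ to $g(x)$, and likewise for $y$.

**First-Order Conditions.** Suppose player 1 plays $x_h+\xi g(x)$ at step $h$, where $\xi=\sqrt{H\epsilon}\le\zeta$, and is otherwise honest. This changes no recommendation and does not affect her side payment. Writing $\ell$ for her aim, her gain is at least

$$\frac1H\Big(2\xi\,\mathbb E_{\rm honest}\big[g(x)(\ell-x_h)\mid T_1=h\big]-\xi^2\Big).$$

The conditional expectation is therefore at most $\xi\le\zeta$. Define

$$\Lambda(g)=d_{h0}\,\mathbb E g(x)+\sum_{j\le N}d_{hj}\,\mathbb E_{hj}[g(x)y_j],$$

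so that $|\Lambda(g)|\le M$. Average over $T_2$ and apply Lemma 8 to $g(x)(\eta_hd_{h0}-x_h)$, which has absolute value at most 2. This gives

$$\mathbb E[g(x)(y_h-x_h)]+\eta_h\Lambda(g)\le3\zeta.$$

The same deviation by player 2 gives $\mathbb E[g(y)(x_h-y_h)]\le2\zeta$. Adding the two inequalities,

$$\mathbb E\big[(g(x)-g(y))(y_h-x_h)\big]+\eta_h\Lambda(g)\le5\zeta.\tag{1}$$

**Agreement.** Taking $g(v)=-v_h$ in (1) yields

$$\mathbb E(x_h-y_h)^2\le M\eta_h+5\zeta\le2M\eta_h.\tag{2}$$

In particular, $\mathbb E|x_j-y_j|\le M\lambda$ for all $j\le N$.

**Removing the Reports.** Put $\Delta=\mathbb E|g(x)-g(y)|$. We compare $\mathbb E_{hj}[g(x)y_j]$ with $\mathbb E[g(y)y_j]$ using Observation 19 and Lemma 8.

- If $j\ge h$, replace $g(x)$ by $g(y)$ at cost $\Delta$. Then replace $P_{hj}$ by $\mu$ at cost $\zeta$.
- If $j<h$, replace $y_j$ by $x_j$ at cost $M\lambda$. Then replace $P_{hj}$ by $\mu$ at cost $\zeta$. Finally, replace $g(x)x_j$ by $g(y)y_j$ at cost $\Delta+M\lambda$.

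Consequently,

$$\big|\Lambda(g)-\mathbb E[g(y)D_h(y)]\big|\le M(\Delta+2M\lambda+\zeta).\tag{3}$$

**Conditioning.** Now let $g$ be a test, and put $Z_h=\mathbf 1[\hat x_{<h}\ne\hat y_{<h}]$. Monotonicity and the Lipschitz property give

$$(g(x)-g(y))(y_h-x_h)\ge-2Z_h|x_h-y_h|,\qquad\Delta\le M\lambda+2\,\mathbb EZ_h.$$

Combining these with (1), (3), and $\zeta\le\lambda\eta_h$, we obtain

$$\mathbb E[g(y)D_h(y)]\le5\lambda+\frac{2\,\mathbb E[Z_h|x_h-y_h|]}{\eta_h}+M\big(3M\lambda+2\,\mathbb EZ_h+\lambda\big).\tag{4}$$

The right side is nonnegative and does not depend on $g$.

For fixed $(x,y)$ and uniform $\omega$, the probability that $Z_h=1$ is at most $\sum_{j<h}|x_j-y_j|/\rho$. For $j<h$, Cauchy–Schwarz and (2) give

$$\mathbb E\big[|x_j-y_j|\,|x_h-y_h|\big]\le2M\sqrt{\eta_j\eta_h}\le2M\lambda\eta_h.$$

Averaged over $\omega$, the right side of (4) is therefore at most

$$5\lambda+\frac{4MN\lambda}\rho+3M^2\lambda+\frac{2M^2N\lambda}\rho+M\lambda\le\frac{15M^2N\lambda}{\rho}=\frac\rho N.$$

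Summing over $h$, some $\omega$ makes all $N$ right sides at most $\rho$. ∎

### B.3 Proof of Theorem 10

The distance bound holds because $\rho\le\delta$.

**Gates.** Fix $h$ with $m<h\le N$. Put $t=\operatorname{clip}L_h(\hat y_{<h})$ and $t^*=\operatorname{clip}L_h(y_{<h})$, so that $|t-t^*|\le M\rho$. Since $y_h\in[0,1]$, we have

$$(t^*-y_h)^2\le(t^*-y_h)D_h(y).$$

The function $t-y_h$ is a test, and $|D_h|\le M$. Lemma 9 thus gives $\mathbb E(t^*-y_h)^2\le\rho+M^2\rho$, and so $\mathbb E|t^*-y_h|\le2M\sqrt\rho$.

Let $v_h(\theta)$ be the true value of node $h$ on input $\theta$. Each $L_h$ has coefficients of total absolute value at most $M$, so induction gives

$$\mathbb E|y_h-v_h(\theta)|\le(3M)^h\sqrt\rho\le\delta/4\qquad\text{for all }h\le N.$$

Hence, for $i\le m$,

$$\mathbb E\,\big|D_i(y)-(F_i(\theta)-\theta_i)\big|\le\delta/2.\tag{5}$$

**Condition (BAL).** Let $s=s(\theta_{<i})\in\{\pm1\}$ be the sign of the conditional expectation in (BAL), and put $\kappa=\sqrt\rho$. The function $g=\operatorname{clip}(y_i+\kappa s)-y_i$ is a test. We claim that

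$$(s-g/\kappa)\,D_i(y)\le\kappa.$$

If $s=1$, the first factor lies in $[0,1]$ and is nonzero only when $y_i>1-\kappa$. In that case, $D_i(y)=y_{o(i)}-y_i\le\kappa$. The case $s=-1$ is symmetric.

By Lemma 9, $\mathbb E[sD_i(y)]\le\rho/\kappa+\kappa=2\sqrt\rho\le\delta/2$. Together with (5), this proves (BAL).

**Condition (CAL).** The function $(c-y_i)_+$ is a test and differs from $(c-\theta_i)_+$ by at most $\rho$. Since $|D_i|\le1$, Lemma 9 and (5) bound the left side of (CAL) by $2\rho+\delta/2\le\delta$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 11

In Pure-Circuit, each node is the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ so that:

- For a NOR gate with inputs $u,v$ and output $w$: if $u=v=0$ then $w=1$, and if either input is 1 then $w=0$.
- For a PURIFY gate with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$, and if $u\in\{0,1\}$ then $v=w=u$.

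Finding a solution is PPAD-complete [20].

For a NOR gate, set $f_w(z)=\operatorname{clip}(2-4z_u-4z_v)$. For a PURIFY gate, set $f_v(z)=\operatorname{clip}(4z_u-1)$ and $f_w(z)=\operatorname{clip}(4z_u-2)$. Then $f$ is 8-Lipschitz, and $f(z)-z$ is 9-Lipschitz.

A point $z$ within $1/648$ of a good point satisfies $\|f(z)-z\|_\infty\le1/8$. Assign 0 to coordinates at most $1/8$, assign 1 to coordinates at least $7/8$, and assign $\bot$ to the rest. Any node whose $f$-value is 0 or 1 then receives that value. The implications for both gates follow by substitution. For the remaining PURIFY condition, $z_u\ge1/2$ gives $f_v=1$, and $z_u\le1/2$ gives $f_w=0$.

Finally, rounding a fixed point of $f$ to the grid gives a residual of at most $9/510<1/9$. ∎

### C.2 Proof of Lemma 12

By the PSPACE-completeness of quantified Boolean formulas, each bit of $z^*$ is the truth value of an efficiently constructible prenex formula with a CNF matrix.

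Replace the occurrences of each variable $X$ by fresh variables $X^1,\dots,X^t$, quantified existentially and innermost. Add clauses for the cycle of implications $X\to X^1\to\dots\to X^t\to X$. Now each variable occurs at most three times. Pad all $J$ formulas to the same number $n$ of variables.

Arithmetize the matrix as the product over clauses of $1-\prod(1-\text{literal})$. This polynomial has degree at most 3 in each variable. For a polynomial $P$, let $P^0$ and $P^1$ be its restrictions to $X=0$ and $X=1$. Define the operators

$$\forall_XP=P^0P^1,\qquad\exists_XP=1-(1-P^0)(1-P^1),\qquad\mathsf L_XP=(1-X)P^0+XP^1.$$

List the quantifiers from outermost to innermost, and insert all $n$ operators $\mathsf L_X$ after each one. Call the resulting sequence $O_1,\dots,O_K$, where $K=n(n+1)$. Let $P_K$ be the arithmetized matrix, and let $P_{k-1}=O_kP_k$.

The operators $\mathsf L_X$ preserve values at Boolean points, so $P_0$ is the truth value. They never increase an individual degree. Each quantifier is applied to a multilinear polynomial and so produces individual degrees at most 2. Thus, every $P_k$ has individual degrees at most 3.

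Define $V_k(r_{\le k})$ as follows. Start with all variables equal to 0. For $t=1,\dots,k$, assign $r_t$ to the variable of $O_t$. Then evaluate $P_k$. Let $\Phi_k$ be the displayed formula for $O_k$, using the value of $X$ determined by $r_{<k}$. All four properties follow. ∎

### C.3 Proof of Lemma 13

By (BAL) and Jensen's inequality, each coordinate of the conditional mean defining balance has expected absolute value at most $\delta$. By Markov's inequality, some block is unbalanced with probability at most $100KRd\,\delta\le1/100$.

**One Block.** Fix $a$. Condition on the registers before a block $z$, and suppose they make $z$ balanced. Fix a vector of cells, and let $q$ be the conditional probability that $z$ has these cells and is not good.

If $q>0$, choose one such point. Some coordinate of $f(z)-z$ has absolute value greater than $1/9$ there. Cells have width at most $1/144$. Throughout the chosen cells, this coordinate therefore keeps its sign and has absolute value at least $1/9-9/144>1/21$. Elsewhere, it has absolute value at most 1. Balance gives

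$$q/21-(1-q)\le1/100,$$

so $q\le0.97$.

**One Level.** Now condition on the registers before the first block of level $k$. This fixes every $U^\sigma$. For $c\in\{0,\dots,144\}^{dR}$, let $q(c)$ be the conditional probability that the blocks of this level are all balanced, none is good, and their cells are $c$.

Whether a block is balanced is determined by the earlier registers. Applying the one-block bound $R$ times gives $q(c)\le0.97^R$. Also, $\sum_cq(c)\le1$.

Let $q_b(u)$ be the total mass of those $c$ with $\sum_lc_lb^l=u$. Since $p>144$, distinct vectors $c$ define distinct polynomials, which agree at fewer than $dR$ points. Hence

$$\mathbb E_b\sum_uq_b(u)^2\le\sum_cq(c)^2+\frac{dR}p\le0.97^R+\frac{dR}p\le\frac{\gamma^2}3.$$

By Cauchy–Schwarz,

$$\mathbb E_b\sum_{u\in U^{(a,b)}}q_b(u)\le\Big(3\,\mathbb E_b\sum_uq_b(u)^2\Big)^{1/2}\le\gamma.$$

On $\mathcal B$, the blocks of this level are all balanced and none is good. Averaging over $a$ and the earlier registers completes the proof. ∎

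## D Proofs for Section 5

**Observation 20 (Missed Targets).** *For every register $i$, $\Pr[\theta_i<\tau\text{ and }F_i(\theta)=1]\le2\tau$.*

*Proof.* By (CAL) with $c=2\tau$, this probability times $\tau$ is at most

$$\mathbb E[(2\tau-\theta_i)_+F_i(\theta)]\le\mathbb E[(2\tau-\theta_i)_+\theta_i]+\delta\le\tau^2+\delta\le2\tau^2.\qquad∎$$

### D.1 Proof of Lemma 14

For a fixed $t$, the numbers $144t+a/A$ are evenly spaced modulo 1. At most one of them is closer than $1/(2A)$ to an integer. There are $KRd=\gamma A$ block registers, which proves the first claim.

Circuits compute minima and maxima on $[0,1]$, since $\min(s,t)=s-\operatorname{clip}(s-t)$ and $\max(s,t)=s+\operatorname{clip}(t-s)$. Together with $1-s$, these operations simulate Boolean circuits.

For each block register $t$ and each $l\in\{0,\dots,145\}$, put $e_{t,l}=144t+a/A-l$, and define

$$\beta_{t,l}=\operatorname{clip}(\tfrac12+2Ae_{t,l}),\qquad\alpha=\min_{t,l}\ \max_{\pm}\ \operatorname{clip}(\pm4Ae_{t,l}-1).$$

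If $\alpha>0$, then every $|e_{t,l}|$ exceeds $1/(4A)$. In that case $\beta_{t,l}=\mathbf 1[e_{t,l}\ge0]$, so these bits encode the cells exactly. If $a$ is clean, then $\alpha=1$.

Let $[\Pi]$ be the minimum of $\alpha$ and a Boolean circuit for $\Pi$ applied to the values $\beta_{t,l}$. Both properties follow. ∎

### D.2 Proof of Lemma 16

Put $e_k=\mathbb E\sum_{v\ne V_k(r_{\le k})}\nu_k(v)$. We bound $e_k$ by backward induction.

**Base Case.** Lemma 14 gives $e_K=0$.

**Inductive Step.** Call a pair $(u,v)$ *wrong* if $v\ne V_k(r_{<k},u)$. This property is determined by the registers before level $k$. Let $W$ be the sum of $s_k(u,v)$ over the wrong pairs. The target $Y_k(u,v)$ vanishes unless $u=r_k$, and it is at most $\nu_k(v)$. Applying (BAL) to each of the $p^2$ forecasts gives

$$\mathbb EW\le e_k+p^2\delta.$$

Now take $v\ne V_{k-1}(r_{<k})$ and a pair $(Q,U)$ that contributes a positive value to $\nu_{k-1}(v)$. By Lemmas 12 and 14, $Q$ differs from $V_k(r_{<k},\cdot)$. Both have degree at most 3, so $(u,Q(u))$ is wrong for some $u\in U$. Hence $\nu_{k-1}(v)\le W/\tau$, and

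$$e_{k-1}\le\frac p\tau\,(e_k+p^2\delta).$$

Unrolling this recurrence proves the lemma. ∎

### D.3 Proof of Lemma 17

Let $E_k$ be the event that $\nu_k(V_k(r_{\le k}))=1$. Define

$$U_k=\{u\in\mathbb F_p:\ s_k(u,V_k(r_{<k},u))\ge\tau\}.$$

This set is determined by the registers before the first block of level $k$.

Suppose that $a$ is clean. Then $E_K$ holds. Moreover, $|U_k|\ge4$ implies $E_{k-1}$, by taking $Q=V_k(r_{<k},\cdot)$ and $U\subseteq U_k$ in Definition 15.

If $E_0$ fails, there is therefore a $k$ such that $E_k$ holds and $|U_k|\le3$. For this $k$, one of the following occurs.

1. We have $|U_k|\le3$ and $r_k\in U_k$. Apply Lemma 13, with $U_k$ replaced by the empty set whenever it has more than three elements. This case occurs together with $\mathcal B$ with probability at most $\gamma$.
2. We have $r_k\notin U_k$. Then the forecast $s_k(r_k,V_k(r_{\le k}))$ is below $\tau$, while its target is 1. By Observation 20 and a union bound over the $p^2$ forecasts, this has probability at most $2p^2\tau=\gamma$.

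The shift fails to be clean with probability at most $\gamma$. The total is at most $\gamma+2K\gamma\le3K\gamma$. ∎

### D.4 Proof of Theorem 18

The decoder reads bit $j$ as 1 exactly when its copy of $w_j$ is at least $2\tau/3$. It applies Lemma 11 to the resulting grid point and to every block, and returns any valid solution it finds.

Since $\delta<\min(\tau/3,1/648)$, the decoder succeeds if some block of $\theta$ is good. It also succeeds if $w_j\ge\tau$ for every 1-bit of $z^*$ and $w_j\le\tau/3$ for every 0-bit.

**A 1-Bit.** If $\nu_0^{\sigma,j}(1)=1$ for some seed, then the target of $w_j$ is 1. Lemma 17 and Observation 20 give

$$\Pr[\mathcal B\text{ and }w_j<\tau]\le3K\gamma+2\tau\le4K\gamma.$$

**A 0-Bit.** There are $Ap$ seeds. Lemma 16, (BAL), and the choice of $\delta$ give

$$\mathbb Ew_j\le Ap\cdot Kp^2\delta\,(p/\tau)^K+\delta\le\gamma\tau/3.$$

By Markov's inequality, $\Pr[w_j>\tau/3]\le\gamma$.

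If no block is good, then either some block is unbalanced or $\mathcal B$ holds. The decoder therefore fails with probability at most

$$\frac1{100}+4KJ\gamma=\frac1{20}.\qquad∎$$
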